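# The Communication Cost of Adam-Type Algorithms with Their True Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Adam computes its learning rates from the square of the averaged gradient, which no worker knows. Compressed variants therefore use substitute learning rates. We determine, up to logarithmic factors, how much communication the true ones require. A second moment with $q$ entries can be maintained to relative error $\epsilon$ with $\tilde O(1+\min\{d,\,q(1-\beta_2)/\epsilon^2\})$ bits per worker per step, where $d$ is the model size. Apart from the additive term, no interactive protocol does better. This covers the statistics of Adam, Adafactor, Shampoo and full-matrix methods. We then determine the tradeoff between communication and accuracy for following the trajectories of Adam and AMSGrad, and find that the two differ sharply. At fixed $\beta_2$ and fixed small relative error, Adam can be compressed as far as SGD, whereas AMSGrad needs $\tilde\Omega(d)$ bits per step. Finally, our sketched version of AMSGrad converges with linear speedup on non-identical data.

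## I. Introduction

In distributed training, $n$ workers jointly minimize

$$f(x)=\frac1n\sum_{i=1}^n \mathbb E_{\xi_i}F_i(x;\xi_i),\qquad x\in\mathbb R^d. \tag{1}$$

Exchanging $d$ numbers per step is often the bottleneck. For SGD, error feedback gives a remedy [4], [5]. Each worker sends a few coordinates and saves the rest for later. Because the update is linear in the gradient, the compressed model stays close to the one that exact updates would produce.

This argument fails for Adam [2] and AMSGrad [3], whose second moments contain products of gradients held by different workers. Xian, Huang and Huang [1] identify this as the main obstacle to compressing adaptive methods, since learning rates built from compressed messages may differ greatly from the true ones. Their SketchedAMSGrad aims at $O(\log d)$ communication per step. Like other compressed methods, it uses a substitute second moment.

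*Is the substitution necessary? How many bits does it take to run an adaptive method with its true learning rates?*

Our contributions are the following.

1. We find the cost of maintaining the true second moment, whether diagonal or matrix-valued (Theorem 1). It is governed by the size of that statistic and its forgetting rate.
2. We find the cost of following the true trajectories of Adam and AMSGrad (Theorem 2). With fixed $\beta_2$ and fixed small drift, polylogarithmic communication is attainable for Adam and impossible for AMSGrad.
3. Under the assumptions of [1], our AMSGrad protocol converges at rate $O(1/\sqrt{nT}+(d/k)/T)$ when it sends $\tilde O(k)$ update coordinates per step (Theorem 3). The compression term stated in [1] is $(d/k)^2/T$.

**Table I. Optimal bits per worker per step, up to logarithms.** Here $W=1/(1-\beta_2)$, $\tau$ is the permitted lag, $\epsilon$ is the permitted relative error, and $\eta=\epsilon+\tau/T$.

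| Task | Cost |
|---|---|
| Second moment with $q$ entries | $\min\{d,\ q/(W\epsilon^2)\}$, up to an additive $1$ |
| Trajectory of momentum SGD (baseline) | $d/\tau$ |
| Trajectory of Adam | $d/\tau+d/(1+W\eta^2+\tau\eta)$ |
| Trajectory of AMSGrad | $d/\tau+d/(1+W\eta^2)$ |

## II. Related Works

### A. Compressed Adam-Type Algorithms

Quantized Adam [6] and the parameter averaging algorithm of [1] use local second moments. 1-bit Adam [7] freezes the second moment. The gradient averaging algorithm of [1] updates it on selected coordinates, and [8], [9] compute it from compressed gradients. DES-LOC [10] averages local moments on a schedule tied to their half-life. Such averaging does not give the second moment of the averaged gradient, as noted in [11]. None of these methods is guaranteed to approximate the true learning rates.

### B. Sketching and Sampling

Sketched-SGD [16] locates coordinates with a Count Sketch [15] and then fetches their values. We combine this pattern with the random rescaling of precision sampling [17], [18].

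Algorithm 3 of [1] applies the learning rates after sketching, by dividing the buckets. This does not produce a sketch of the rescaled vector when coordinates with different learning rates collide. We always rescale before sketching.

Our second-moment protocol is a distributed form of online row sampling [19]. Goranci et al. [20] show that this sampling tolerates adaptive streams, using a martingale with a changing normalization. The accuracy proof in Lemma 2 is a self-contained argument of that kind. In distributed monitoring [21], [22], each item or row arrives at a single site. Here every row is a sum of shares held by different sites.

### C. Communication Lower Bounds

Known bounds for compressed optimization concern optimization error or regret under a compressor model [24], [26] or a per-gradient channel [25]. We are not aware of published bounds for the tasks studied here.

Our lower bounds belong to the Gap-Hamming family [27], which has also been applied to estimating expectations [31]. They combine the correlation inequalities of [28], [29] with the direct-sum embedding of [30].

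## III. Sketched Algorithms with True Learning Rates

### A. Model and Tasks

At step $t\le T$, worker $i$ receives $g_t^{(i)}\in[-G,G]^d$. Dropping a worker superscript denotes the average over the $n\ge2$ workers. Gradients may depend on everything before step $t$, so they may be computed at the protocol's own iterates.

Within a step, the workers and a master may use fresh public coins and any number of rounds. The transcript determines who speaks next. The **cost** of a protocol is the expected number of bits that a worker sends and receives, divided by $T$, and maximized over workers and gradient streams.

Let $\beta_2=1-1/W$ with $2\le W\le T$, and let $0<\nu\le1\le G$. Arrange the coordinates into $K$ blocks, each an $a\times b$ matrix, so that $d=Kab$. The true second moment of a block is

$$V_0=\nu I,\qquad V_t=\beta_2V_{t-1}+(\nu I+g_tg_t^\top)/W. \tag{2}$$

These matrices have $q=Ka^2$ entries in total. Taking $a=b=1$ gives Adam. Taking $a=1$ gives the row statistics of Adafactor [13]. A weight matrix gives an exponentially averaged Shampoo factor [14], and $K=b=1$ gives the full matrix [12].

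**Definition 1.** A protocol *$\epsilon$-tracks* the second moment if the master outputs $\tilde V_t$ at step $t$ and, with probability at least $0.9$,
$$(1-\epsilon)V_t\preceq\tilde V_t\preceq(1+\epsilon)V_t$$
for all blocks and steps.

When $a=b=1$, write $v_t$ for the vector of second moments. Put $m_0=0$ and $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$, where $0\le\beta_1\le\beta_2$. The componentwise updates are

$$u_t=m_t/\sqrt{v_t}\ \ \text{(Adam)},\qquad u_t=m_t/\sqrt{\hat v_t},\ \ \hat v_t=\max_{s\le t}v_s\ \ \text{(AMSGrad)}. \tag{3}$$

For momentum SGD we take $u_t=m_t$ and assume $\|g_t\|_\infty\le1$.

**Definition 2.** A protocol *$(\tau,\epsilon)$-emulates* an optimizer if the master outputs $\Delta_t$ at step $t$ and, with probability at least $0.9$, every coordinate $j$ and time interval $I$ satisfy

$$\Big|\sum_{t\in I}(\Delta_{t,j}-u_{t,j})\Big|\le\tau+\epsilon\sum_{t\in I}\max\{1,|u_{t,j}|\}. \tag{4}$$

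The model moves by $x_{t+1}=x_t-\alpha\Delta_t$. For $\epsilon=0$, (4) keeps it within $\alpha\tau$ of the exact optimizer fed with the same gradients. This is the invariant behind error feedback. A positive $\epsilon$ also permits a slow drift.

Throughout, $\lambda$ is a sufficiently large multiple of $\ln(ndTG/\nu)$. The tilde notation hides powers of $\lambda$ and, for tracking, of $\log(1/\epsilon)$. We describe the protocols with real numbers and treat rounding in Remark 1.

### B. Sampling from a Sketch

A Count Sketch of $z$ has $r$ rows of $w$ counters. Independently in each row, each $z_j$ is added with a random sign to a random counter. Sketches built with shared coins can be averaged.

> **Algorithm 1: Sample$(y)$.** Worker $i$ holds $y^{(i)}\in\mathbb R^d$.
> 1. Draw public independent uniform $\omega_j\in(0,1)$. Put $z_j^{(i)}=y_j^{(i)}/\sqrt{\omega_j}$.
> 2. For $w=1,2,4,\dots$, form a fresh Count Sketch of $z$ with $r=\Theta(\lambda)$ rows. Call $j$ a candidate if its counter has magnitude at least $3/4$ in at least $r/4$ rows. Stop when there are at most $w$ candidates.
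> 3. Fetch $y_j$ for each candidate. Return those with $y_j^2\ge\omega_j$.

**Lemma 1.** *With probability at least $1-e^{-\lambda}$, Algorithm 1 returns $\{j:y_j^2\ge\omega_j\}$. Each worker exchanges $\tilde O(1+\|y\|^2)$ numbers in expectation, and never more than $\tilde O(d)$.*

*Proof.* If $|z_j|\ge1$, then in each row one of the two signs of $j$ gives its counter magnitude at least $1$. By Hoeffding's inequality and a union bound, all such $j$ are candidates at every width, with the stated probability.

Put $\mu=\sum_j\min\{1,z_j^2\}$ and suppose $w\ge512\mu$. The other coordinates contribute magnitude $1/8$ or more to the counter of $j$ with probability at most $64\mu/w\le1/8$. This follows from a union bound for entries of magnitude at least $1$ and Chebyshev's inequality for the rest. Thus, except with probability $e^{-\lambda}$, every candidate has $|z_j|\ge1/2$. There are at most $4\mu\le w$ such coordinates, so the loop stops. It always stops once $w\ge d$.

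Finally, with $p_j=\min\{1,y_j^2\}$,
$$\mathbb E\mu=\sum_jp_j\big(1+\ln(1/p_j)\big)\le1+(1+\ln d)\|y\|^2. \qquad\blacksquare$$

By a union bound over calls, we may analyze the remaining protocols as if Sample were always correct.

### C. Tracking the Second Moment

Let $\kappa=16\lambda/\epsilon^2$ and $l^*=\lceil\log_2(dG^2/\nu)\rceil$. Define $w_0=2^{-l^*}$ and $w_l=2^{l-1-l^*}$ for $1\le l\le l^*$. These weights sum to one. They introduce a large gradient gradually, so that the estimate can adjust to it.

> **Algorithm 2: Second-moment tracking.** All nodes keep $\tilde V$ for each block, initially $\nu I$. At step $t$:
> 1. Set $\tilde V\leftarrow\beta_2\tilde V+(\nu/W)I$.
> 2. For each phase $l=0,\dots,l^*$:
>    - Form $y^{(i)}=\sqrt{\kappa w_l/W}\,\tilde V^{-1/2}g_t^{(i)}$ blockwise. Run Sample once on all $d$ entries.
>    - Fetch and broadcast each column of $g_t$ containing a sampled entry. Let $h$ be this column times $\sqrt{w_l/W}$.
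>    - For each such column compute $p_h=1-\prod_j(1-\min\{1,y_j^2\})$, with the product over its entries. Then add all the matrices $hh^\top/p_h$ to their blocks.
> 3. Output $\tilde V_t=\tilde V$.

**Lemma 2.** *For $\epsilon\le1/2$, Algorithm 2 $\epsilon$-tracks the second moment with failure probability at most $1/(100dT)$ and cost $\tilde O(1+q/(W\epsilon^2))$.*

*Proof.* Fix a block. Let $V$ undergo the same operations as $\tilde V$, with every $hh^\top$ added at weight one. Then $V=V_t$ at the end of step $t$. Stop the process after the first operation that violates the desired approximation in any block.

*Accuracy.* For $\theta=\pm2\lambda/\epsilon$, define
$$X=V^{-1/2}\big[\theta(\tilde V-V)-\lambda(V-\nu I)\big]V^{-1/2}.$$
Primes denote values after an operation. Step 1 gives $X'=\Gamma X\Gamma^\top$ with $\Gamma=\sqrt{\beta_2}\,V'^{-1/2}V^{1/2}$. A phase gives
$$X'=\Gamma X\Gamma^\top+\sum_h\big[\theta(\chi_h/p_h-1)-\lambda\big]R_h.$$
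Here $\Gamma=V'^{-1/2}V^{1/2}$ and $R_h=V'^{-1/2}hh^\top V'^{-1/2}$. The sum runs over nonzero columns, and the $\chi_h$ are conditionally independent Bernoulli$(p_h)$ variables.

In both cases $\|\Gamma\|\le1$. The ordered eigenvalues of $\Gamma X\Gamma^\top$ are therefore at most those of the positive part of $X$, so

$$\operatorname{tr}e^{\Gamma X\Gamma^\top}\le\operatorname{tr}e^X+a. \tag{5}$$

For one column put $Y=\kappa h^\top\tilde V^{-1}h$ and $s=\theta\|R_h\|$. Before stopping, $\tilde V\preceq2V'$, so $Y\ge\kappa\|R_h\|/2$ and $|s|\le Y/2$. Also $1-p_h\le e^{-Y}$, which gives $1/p_h-1\le1/Y$. Apply $e^x\le1+x+x^2e^{|x|}/2$ to the two values of $\chi_h$:
$$\mathbb E e^{s(\chi_h/p_h-1)}\le1+\frac{s^2}{2}\Big(\frac{e^{1/2}}Y+e^{-Y/2}\Big)\le1+\frac{2s^2}Y\le e^{\lambda\|R_h\|}.$$
Since $R_h$ has rank one, $\log\mathbb E e^{\theta(\chi_h/p_h-1)R_h}\preceq\lambda R_h$.

We use the following consequence of Lieb's theorem [33]. For a fixed symmetric $Z_0$ and independent random symmetric $Z_h$,
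$$\mathbb E\operatorname{tr}\exp\Big(Z_0+\sum_hZ_h\Big)\le\operatorname{tr}\exp\Big(Z_0+\sum_h\log\mathbb Ee^{Z_h}\Big).$$
Together with (5), it shows that each operation increases $\mathbb E\operatorname{tr}e^X$ by at most $a$.

At a violation in this block, $X$ has an eigenvalue above $|\theta|\epsilon-\lambda=\lambda$ for one sign of $\theta$. Markov's inequality bounds the total failure probability by $2Ka(1+T(l^*+2))e^{-\lambda}$.

*Cost.* The choice of weights ensures that the increment $\Sigma=\sum_hhh^\top$ of each phase satisfies $\Sigma\preceq V$. Since $x\le2\ln(1+x)$ on $[0,1]$, before stopping the block's part of $y$ satisfies
$$\|y\|^2\le2\kappa\operatorname{tr}(V^{-1}\Sigma)\le4\kappa(\ln\det V'-\ln\det V).$$
Step 1 lowers $\ln\det V$ by at most $2a/W$, and $\nu I\preceq V\preceq(\nu+dG^2)I$ always. Hence the sum of $\|y\|^2$ over the run is $\tilde O(\kappa aT/W)$ per block.

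A column costs $a$ numbers and is fetched with probability at most $Y$. Summing over blocks and applying Lemma 1 gives the claimed cost. After a failure a step costs at most $\tilde O(d)$, which adds $\tilde O(1)$ in expectation. $\blacksquare$

### D. Emulation by Error Feedback

> **Algorithm 3: Sketched Adam or AMSGrad with period $H$.** Set $D_0=\nu$ and $e^{(i)}=0$. At step $t$:
> 1. Obtain $\tilde v_t$ from Algorithm 2. Put $D_t=\min\{\tilde v_t,\nu+G^2\}$. For AMSGrad, replace $D_t$ by $\max\{D_{t-1},D_t\}$.
> 2. Worker $i$ updates its momentum and adds $\tilde u_t^{(i)}=m_t^{(i)}/\sqrt{D_t}$ to $e^{(i)}$.
> 3. Let $J=\mathrm{Sample}(\sqrt{\lambda/H}\,\tilde u_t)\cup\{j:j\equiv t \pmod H\}$.
> 4. Broadcast $\Delta_t$, equal to the average residual $e$ on $J$ and zero elsewhere. Reset all residuals on $J$ to zero.

Single updates can be large, but their total energy is limited.

**Lemma 3.** *Let $\Lambda=8+4\ln(1+G^2/\nu)$. For Adam and AMSGrad, every coordinate $j$ and interval $I$ satisfy $\sum_{t\in I}u_{t,j}^2\le\Lambda(|I|+W)$.*

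*Proof.* Drop $j$ and put $r_t=|g_t|/\sqrt{v_t}$, with $r_t=0$ for $t\le0$. By (2),
$$r_t^2/W\le1-\beta_2v_{t-1}/v_t\le\ln(v_t/v_{t-1})+2/W.$$
Thus $\sum_{t\in I}r_t^2\le2|I|+W\ln(1+G^2/\nu)$. Since $v_t\ge\beta_1^kv_{t-k}$, we have $|u_t|\le(1-\beta_1)\sum_{k\ge0}\beta_1^{k/2}r_{t-k}$. These coefficients sum to at most $2$, and Minkowski's inequality finishes the proof. $\blacksquare$

### E. Emulation of Adam by Spot Checks

Adam's $v_t$ is a squared Euclidean norm of the gradient history. A Gaussian norm sketch [23], taken across time, therefore gives an unbiased estimate of any single update.

> **Algorithm 4: Spot checks with probability $p$ and clipping level $\psi$.** Select each pair $(t,j)$ independently with probability $p$. If it is not selected, output $\Delta_{t,j}=0$. Otherwise:
> 1. Draw a public $3\times(t+1)$ standard Gaussian matrix $\Xi$.
> 2. Worker $i$ sends $m_{t,j}^{(i)}$ and $\Xi h^{(i)}$, where $h^{(i)}=\big(\sqrt\nu,\ (\beta_2^{(t-s)/2}g_{s,j}^{(i)}/\sqrt W)_{s\le t}\big)$.
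> 3. Clip $U=\sqrt{\pi/2}\,m_{t,j}/\|\Xi h\|$ to $[-\psi,\psi]$, divide by $p$, and broadcast the result as $\Delta_{t,j}$.

Here $\|h\|^2=v_{t,j}$. A standard Gaussian $\zeta\in\mathbb R^3$ has $\mathbb E\|\zeta\|^{-1}=\sqrt{2/\pi}$ and $\mathbb E\|\zeta\|^{-2}=1$. Conditionally on the history, it follows that

$$\mathbb EU=u_{t,j},\qquad\mathbb EU^2\le2u_{t,j}^2. \tag{6}$$

**Remark 1 (rounding).** Each number needs only $\tilde O(1)$ bits. Round the local gradients to a grid of spacing $\gamma$, and send other numbers to accuracy $\gamma$, where $1/\gamma$ is a large polynomial in the parameters. Gradient columns are then sent exactly. Since $V_t\succeq\nu I$, both $V_t$ and $u_t$ change negligibly.

The counter test in Algorithm 1 has constant slack. Its final test changes only if $\omega_j$ is within $O(\gamma)$ of $y_j^2$. Except with negligible probability, this never happens and no $\omega_j$ or $\|\Xi h\|$ is below $\gamma^{1/4}$. The outputs then change negligibly too. We absorb these errors by halving the tracking tolerance and leaving slack $\tau/2$ in (4).

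## IV. Communication and Convergence Analysis

The lower bounds assume $G\ge n$. By scale invariance, this only requires $G/\sqrt\nu\ge n$.

In each hard instance, $g_t$ is a sum of two shares with entries in $[-1,1]$. Workers 1 and 2 receive $n$ times these shares, and the others receive zero. Make all coins public. A protocol of cost $\mathcal C$ then gives a two-party protocol of expected length at most $2\mathcal CT$, whose transcript and coins determine the master's output. The instances do not depend on the iterates, so they arise from linear losses.

### A. An Information Inequality

Let Alice and Bob hold $A$ and $B$, made of independent pairs of uniform signs with $\mathbb E A_sB_s=\rho$. For a private-coin protocol with transcript $\Pi$, Hadar, Liu, Polyanskiy and Shayevitz [28, Eqs. (10) and (19)], building on [29], give

$$D(P^\rho_\Pi\|P^0_\Pi)\le\rho^2I(\Pi;A,B),\qquad I(A;B)-I(A;B\mid\Pi)\le\rho^2I(\Pi;A,B). \tag{7}$$

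Mutual informations are taken under correlation $\rho$. We measure information in nats.

**Lemma 4.** *Partition the pairs into groups. Let $\Pi$ consist of the public coins and transcript of a protocol whose expected length is at most $M$ bits on every input.*

*(i) Let $P$ give all pairs correlation $\rho$, where $|\rho|\le1/2$. Let $Q_k$ differ only by giving group $k$ correlation zero. Then $\sum_kD(P_\Pi\|Q_{k,\Pi})\le3\rho^2M$.*

*(ii) Suppose all signs are independent. Let $Z_k=\sum_{s\in\text{group }k}c_sA_sB_s$ with $|c_s|\le1$. Then $\sum_k\mathbb E\big(\mathbb E[Z_k\mid\Pi]^2\big)\le6M$.*

*Proof.* Fix the coins, which we average over at the end. Write $A_k,B_k$ for group $k$, and put $C_k=(A_{<k},B_{>k})$. Given $C_k$, Alice can privately sample $A_{>k}$ and Bob can privately sample $B_{<k}$. So (7) applies conditionally to group $k$.

The identity
$$I(\Pi;A,B)-I(A;B)+I(A;B\mid\Pi)=I(\Pi;A\mid B)+I(\Pi;B\mid A)$$
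and convexity of divergence now give
$$D(P_\Pi\|Q_{k,\Pi})\le\frac{\rho^2}{1-\rho^2}\big[I(\Pi;A_k\mid B_k,C_k)+I(\Pi;B_k\mid A_k,C_k)\big].$$
Because the groups are independent, the two terms are at most $I(\Pi;A_k\mid A_{<k},B)$ and $I(\Pi;B_k\mid B_{>k},A)$. By the chain rule, each sums over $k$ to at most the entropy of the transcript. This proves (i).

For (ii), first take all $c_s=1$. With fixed coins there are finitely many transcripts, and as $\rho\to0$,
$$P_\Pi/Q_{k,\Pi}=1+\rho\,\mathbb E[Z_k\mid\Pi]+O(\rho^2).$$
Thus the divergence is $\frac{\rho^2}2\mathbb E(\mathbb E[Z_k\mid\Pi]^2)+O(\rho^3)$, and the entropy bound above gives the claim. Flipping Alice's signs extends it to $c_s=\pm1$. Convexity in $(c_s)$ gives the general case. $\blacksquare$

### B. The Cost of the Second Moment

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $0<\epsilon\le c$ and $G\ge n$, the optimal cost $\mathcal C$ of $\epsilon$-tracking satisfies*
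$$\tilde\Omega\Big(\min\Big\{d,\frac q{W\epsilon^2}\Big\}\Big)\le\mathcal C\le\tilde O\Big(1+\min\Big\{d,\frac q{W\epsilon^2}\Big\}\Big).$$

*Proof.* For the upper bound, use Lemma 2 or send every gradient.

*The instance.* Split time into windows of $w=\lfloor W\rfloor$ steps. A block has $bw$ column slots per window. Let $N=\min\{bw,\lfloor c_1a/\epsilon^2\rfloor\}$, where $c_1$ is a small constant. For small $c$, we have $N\ge1$.

In each block and window, draw $N$ independent columns and place each in $\lfloor bw/N\rfloor$ slots. Fill the remaining slots with zeros. Put $a'=\max\{1,\lfloor a/2\rfloor\}$. For column $s$, Alice and Bob hold independent uniform $A_s,B_s\in\{\pm1\}^{a'}$. If $a\ge2$, the column stacks $A_s$ above $B_s$, padded with zero. If $a=1$, it is $A_s+B_s$.

Let $t$ end a window. Since $\beta_2^{w-1}\ge1/e$, column $s$ has weight $c_sb/N$ in $V_t$, with $c_s\in[1/9,1]$. Define
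$$Z=\sum_{s=1}^Nc_sA_sB_s^\top,\qquad\text{so that}\quad\mathbb E\|Z\|_F^2\ge a'^2N/81.$$
For $a\ge2$, $Z$ is a submatrix of $(N/b)(V_t-\beta_2^wV_{t-w})$. For $a=1$, that expression equals $2Z$ plus a known constant.

*Tracking estimates $Z$.* At a window end, the diagonal entries of $V_t$ are at most $5b$. Each off-diagonal entry is a weighted sum of independent signs, with second moment at most $2b^2/N$. Successful tracking implies $\|\tilde V_t-V_t\|_F\le\epsilon\|V_t\|_F$, by Hölder's inequality for Schatten norms.

On success we therefore obtain an estimate of $Z$ with squared error at most
$$\epsilon^2(N/b)^2\big(\|V_t\|_F+\|V_{t-w}\|_F\big)^2.$$
This bound has expectation $O(\epsilon^2(aN^2+a^2N))=O((c_1+\epsilon^2)a^2N)$.

Run $r=O(\log(dT))$ independent copies, take entrywise medians, and clip them to $[-N,N]$. Except with probability $10^{-4}/N$, three quarters of the copies succeed. In that event, for each entry, at least $r/4$ successful copies have error at least that of the median. The squared error bound thus grows by a factor of at most four.

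For small $c_1$ and $c$, the resulting mean squared error is at most $\frac12\mathbb E\|Z\|_F^2$. Conditional expectation is the best estimator, so the combined transcript satisfies
$$\mathbb E\|\mathbb E[Z\mid\Pi]\|_F^2\ge a'^2N/162.$$

*Counting information.* Sum over the $\Omega(KT/W)$ pairs of a block and a window. Split the matrix positions into $a'$ cyclic diagonals. On one diagonal, the entries of all these matrices use disjoint input signs. Lemma 4(ii) bounds their contribution by $12r\mathcal CT$. Therefore
$$r\,\mathcal C=\Omega(KaN/W)=\Omega\big(\min\{d,q/(W\epsilon^2)\}\big). \qquad\blacksquare$$

**Remark 2.** The proof of Lemma 2 also applies to AdaGrad's undiscounted sums, after deleting Step 1 and the factor $1/W$. All its learning rates can be maintained throughout training with $\tilde O(T+q/\epsilon^2)$ bits per worker in total.

### C. The Cost of the Trajectory

**Theorem 2.** *Fix $\beta_1<1$, on which constants may depend. There is $c>0$ with the following property. Let $G\ge n$, $\beta_1\le\beta_2$, $W\le cT$, $1\le\tau\le\min\{d,cT\}$ and $0\le\epsilon\le c$. Put $\eta=\epsilon+\tau/T$. The optimal cost of $(\tau,\epsilon)$-emulation is $\tilde\Theta(d/\tau)$ for momentum SGD, and*
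$$\tilde\Theta\Big(\frac d\tau+\frac d{1+W\eta^2+\tau\eta}\Big)\ \text{ for Adam},\qquad\tilde\Theta\Big(\frac d\tau+\frac d{1+W\eta^2}\Big)\ \text{ for AMSGrad}.$$

*Proof of the upper bounds.* Sending everything costs $\tilde O(d)$. Put $H=\max\{1,\lfloor\tau/8\rfloor\}$. For SGD, send each coordinate's accumulated update every $H$ steps.

*Error feedback.* Run Algorithm 3 with tracking accuracy $\epsilon'=\epsilon+\tau/(4\sqrt{2\Lambda}\,T)$. Clipping and running maxima preserve this accuracy, so $|\tilde u_{t,j}-u_{t,j}|\le\epsilon'|u_{t,j}|$. Lemma 3 gives $\sum_{t\le T}|u_{t,j}|\le\sqrt{2\Lambda}\,T$. Hence on every interval,

$$\sum_{t\in I}|\tilde u_{t,j}-u_{t,j}|\le\tau/4+\epsilon\sum_{t\in I}|u_{t,j}|. \tag{8}$$

Next we bound the residual. Coordinate $j$ is sampled with probability $p_t=\min\{1,\lambda\tilde u_{t,j}^2/H\}$. For each start $s$, the process
$$\mathbf 1\{j\text{ is not sampled in }(s,t]\}\exp\Big(\sum_{s<t'\le t}p_{t'}\Big)$$
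is a nonnegative supermartingale. So, except with probability $dTe^{-\lambda}$, every stretch without a reset has $\sum p_t\le\lambda$.

On such a stretch each $p_t<1$, so $\sum\tilde u_{t,j}^2\le H$. The stretch has fewer than $H$ steps. Cauchy–Schwarz gives $|e_j|\le\sqrt{H(H-1)}\le\tau/8$.

The interval sums of $\Delta$ and $\tilde u$ differ by two residuals. Together with (8), this proves (4) with slack $\tau/2$. By Lemmas 1–3 and $\tau\le d$, the cost is $\tilde O(d/\tau+d/(W\eta^2))$. This settles AMSGrad, and also Adam when $\tau/\eta<W$.

*Spot checks.* For Adam with $\tau/\eta\ge W$, set $\ell=\lceil\tau/\eta\rceil$ and $Q=2\Lambda\ell$. Run Algorithm 4 with $\psi=16Q/\tau$ and $p=C\lambda Q/\tau^2$, where $C$ is a large constant. If $p\ge1$, send everything instead. The cost is $\tilde O(d/(\tau\eta))$.

On an interval of length at most $\ell$, Lemma 3 gives $\sum u_{t,j}^2\le Q$. By (6), the total clipping bias is at most $2Q/\psi=\tau/8$. The remaining error is a martingale with increments at most $R=2\psi/p$ and total conditional variance at most $\sigma^2=2Q/p$.

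Freedman's inequality [34] bounds the probability of a deviation $x$ by $2\exp(-x^2/(2\sigma^2+2Rx/3))$. For $x=\tau/8$, this is at most $2e^{-\lambda}$. By a union bound, all such intervals have error at most $\tau/4$. Splitting a general interval bounds its error by
$$(1+|I|/\ell)\,\tau/4\le\tau/2+\epsilon|I|. \qquad\blacksquare$$

*Proof of the lower bounds.* Each construction is made independently in every coordinate.

**(a) The term $d/\tau$.** Let $g_t$ be a uniform sign held by Alice, redrawn every $\ell=\lceil C\tau\rceil$ steps. Then $v_t\le2$. For large $C$, all three optimizers have updates of that sign and magnitude at least $1/3$ on the second half of each interval.

By (4), the master recovers all $d\lfloor T/\ell\rfloor$ signs with probability at least $0.9$. Fano's inequality gives $\mathcal C=\Omega(d/\tau)$.

**(b) Adam.** Use the stream

$$g_t=1\ \ (t\text{ odd}),\qquad g_t=(A_t+B_t)/2\ \ (t\text{ even}). \tag{9}$$

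Let $\ell=4\lceil\max\{C_1W,\tau/(32\eta)\}\rceil$ and $\rho=C_2(\eta+\ell^{-1/2})$. Choose $C_2$ large, then $C_1$ large, then $c$ small, so that $\rho\le1/2$ and $\ell\le T/4$.

The groups in Lemma 4 are given by a coordinate and one of the consecutive intervals of length $\ell$. Under $P$ all pairs have correlation $-\rho$. Fix a group $k$ on a complete interval $I$ other than the first, and put $Y=\sum_{t\in I}u_t$.

We use the following fact about the weights $\beta_2^{t-s}/W$. Among the most recent $2W+1$ or more steps, those of either parity have total weight at least
$$\beta_2(1-\beta_2^{2W})/(1+\beta_2)\ge1/4.$$
Consequently $1/4\le v_t\le2$ and $|u_t|\le2$ on $I$. The tolerance in (4) is at most $10\eta\ell$.

*Variance.* The same bounds hold if the even gradients range over $[-1,1]$. Differentiation gives
$$|\partial u_t/\partial g_s|\le2(1-\beta_1)\beta_1^{t-s}+8\beta_2^{t-s}/W.$$
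The Lipschitz constants of $Y$ in the separate $g_s$ are thus at most $10$, and they sum to at most $10\ell$. The Efron–Stein inequality gives $\operatorname{Var}Y\le100\ell$ under both $P$ and $Q_k$.

*Mean.* Given the squares $g_s^2$, the signs at even steps are symmetric. Hence $\mathbb EY=\mathbb E\sum_{t\in I}\bar m_t/\sqrt{v_t}$, where $\bar m_t\ge0$ is the contribution of odd steps to the momentum. For odd $t\in I$, we have $\bar m_t\ge1/3$.

Passing from $P$ to $Q_k$ raises $\Pr(g_s^2=1)$ by $\rho/2$ at even steps of $I$. Couple the squares monotonically. No $v_t$ decreases, and on the second half of $I$ its mean increases by at least $\rho/8$. The derivative of $v^{-1/2}$ has magnitude at least $1/6$ on $(0,2]$. Therefore
$$\mathbb E_PY-\mathbb E_{Q_k}Y\ge\frac\ell4\cdot\frac13\cdot\frac16\cdot\frac\rho8=\frac{\rho\ell}{576}.$$

For large $C_2$, Chebyshev's inequality and (4) show that thresholding $\sum_{t\in I}\Delta_t$ distinguishes $P$ from $Q_k$, with error at most $0.2$ under each. Pinsker's inequality gives $D(P_\Pi\|Q_{k,\Pi})\ge0.7$. There are $\Omega(dT/\ell)$ such groups, so Lemma 4(i) yields
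$$\mathcal C=\Omega\Big(\frac d{\ell\rho^2}\Big)=\Omega\Big(\frac d{1+W\eta^2+\tau\eta}\Big).$$

**(c) AMSGrad.** Here a single window can change the rest of the trajectory. Let $\ell=2\lceil W\rceil$, and let $T_0$ be the largest multiple of $\ell$ not exceeding $T/2$. After $T_0$, set $g_t=1/2$.

Both constructions below ensure $\nu+1/2\le\hat v_{T_0}\le5$. The maximum therefore stays fixed after $T_0$, and
$$\sum_{t>T_0}u_t=\hat v_{T_0}^{-1/2}\big((T-T_0)/2+O(1)\big).$$
By (4), a successful run determines $\hat v_{T_0}$ to additive error $O(\eta)$ in every coordinate. Put $\varsigma=\sqrt{\ln(20T)/W}$ and $\rho=C_3(\eta+\varsigma)$, with $C_3$ large.

*Case $\rho\le1/2$.* Let $s^*=(3-\rho)/4$. For the first $\ell$ steps, use the constant gradient $\sqrt{s^*/(1-\beta_2^\ell)}\le1$. This raises $v_t$ to exactly $\nu+s^*$. Then use (9) until $T_0$, with groups of length $\ell$ and $P,Q_k$ as above.

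Under $P$, the means of $g_t^2$ alternate symmetrically around $s^*$. Thus $|\mathbb Ev_t-\nu-s^*|\le1/W$ for $\ell\le t\le T_0$. Under $Q_k$, the mean at the end of group $k$ is larger by at least $\rho/8$.

The squared weights in $v_t$ sum to at most $1/W$. By Hoeffding's inequality, all $v_t$ in the coordinate of group $k$ are within $\varsigma$ of their means with probability at least $0.9$. On that event,
$$\hat v_{T_0}\le\nu+s^*+2\varsigma\ \text{ under }P,\qquad\hat v_{T_0}\ge\nu+s^*+\rho/8-2\varsigma\ \text{ under }Q_k.$$
The output therefore distinguishes $P$ from each of $\Omega(dT/W)$ alternatives, with error at most $0.2$. Lemma 4(i) gives
$$\mathcal C=\Omega\big(d/(W\rho^2)\big)=\tilde\Omega\big(d/(1+W\eta^2)\big).$$

*Case $\rho>1/2$.* For small $c$, this forces $W=O(\log T)$. Use $g_t=1$ for the first $\ell$ steps. Throughout each later group $k$ up to $T_0$, use $g_t=A_k+B_k$ with arbitrary input bits $A_k,B_k\in\{0,1\}$.

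A coordinate has $\hat v_{T_0}>3$ if some group in it has $A_k=B_k=1$. Otherwise it has $\hat v_{T_0}\le2$. The protocol thus solves set disjointness on $\Omega(dT/W)$ elements. The bounded-error communication complexity of disjointness is linear in the number of elements [32], also for expected length by truncation. Hence $\mathcal C=\Omega(d/W)=\tilde\Omega(d)$. $\blacksquare$

### D. Convergence of Algorithm 3

Emulation with drift does not by itself imply convergence, so we prove convergence directly. We use exact arithmetic, independent samples, and the three assumptions of [1]:

- $\nabla f$ is $L$-Lipschitz;
- $f(x_1)-\inf f\le\delta_f$ for some $\delta_f>0$;
- $\|\nabla F_i(x;\xi_i)\|_\infty\le G$.

The workers' distributions may differ, and $G\ge n$ is not needed.

**Theorem 3.** *There are $c,C>0$ depending only on $L,G,\nu,\beta_1$ such that the AMSGrad version of Algorithm 3, with $\alpha=\min\{c/H,\sqrt{n\delta_f/(dT)}\}$, satisfies*
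$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C\Big(\sqrt{\frac{\delta_fd}{nT}}+\frac{H\delta_f+d}T\Big).$$

*Proof.* We use an auxiliary sequence, as in [1], [5]. The vector $\pi_t=D_t^{-1/2}$ is componentwise nonincreasing and lies between $(\nu+G^2)^{-1/2}$ and $\nu^{-1/2}$. Put $\theta=\beta_1/(1-\beta_1)$, so that $m_t=g_t-\theta(m_t-m_{t-1})$.

Let $S=\sum_t\mathbb E\|\nabla f(x_t)\|^2$. Each coordinate of $g_t-\nabla f(x_t)$ is a martingale difference with variance at most $G^2/n$. By Jensen's inequality,

$$\sum_t\mathbb E\|m_t\|^2\le\sum_t\mathbb E\|g_t\|^2\le S+TdG^2/n. \tag{10}$$

Let $e_t$ be the residual after step $t$. In one coordinate, let $s>t-H$ be the last reset, counting time $0$ as a reset. Summation by parts gives
$$|e_t|=\Big|\sum_{r=s+1}^t\pi_rm_r\Big|\le\nu^{-1/2}\max_{s\le t'\le t}\Big|\sum_{r=s+1}^{t'}g_r-\theta(m_{t'}-m_s)\Big|.$$
On the fixed interval $(t-H,t]$, apply Cauchy–Schwarz to the gradient means and Doob's maximal inequality to the noise. Bound the largest squared momentum by the sum over that interval. Summing over steps and coordinates and using (10) gives

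$$\sum_t\mathbb E\|e_t\|^2\le C(H^2S+HTd/n). \tag{11}$$

Define $z_1=x_1$ and $z_{t+1}=x_{t+1}-\alpha e_t-\alpha\theta\pi_tm_t$. Then
$$z_{t+1}-z_t=-\alpha\pi_{t-1}g_t+\alpha\phi_t,\qquad\phi_t=(1+\theta)(\pi_{t-1}-\pi_t)m_t.$$
Monotonicity of $\pi_t$ gives $\sum_t(\|\phi_t\|_1+\|\phi_t\|^2)\le Cd$.

The variables $z_t,x_t,\pi_{t-1}$ are determined before $g_t$. Smoothness and Young's inequality therefore give
$$\mathbb Ef(z_{t+1})\le\mathbb Ef(z_t)-\frac{\alpha\,\mathbb E\|\nabla f(x_t)\|^2}{2\sqrt{\nu+G^2}}+C\,\mathbb E\big[\alpha\|z_t-x_t\|^2+\alpha\|\phi_t\|_1+\alpha^2\|g_t\|^2+\alpha^2\|\phi_t\|^2\big].$$
Summing and applying (10) and (11),
$$\alpha S\le C\big[\delta_f+\alpha d+(\alpha^2+\alpha^3H^2)S+(\alpha^2+\alpha^3H)Td/n\big].$$
For $\alpha\le c/H$, the term in $S$ on the right can be absorbed. Thus $S/T\le C(\delta_f/(\alpha T)+d/T+\alpha d/n)$, and the choice of $\alpha$ completes the proof. $\blacksquare$

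**Corollary 1.** *Take $H=\lceil d/k\rceil$ with $1\le k\le d$, and tracking accuracy $\epsilon\le1/2$. Algorithm 3 has linear speedup and cost $\tilde O(k+d(1-\beta_2)/\epsilon^2)$. With high probability, all its learning rates are within a factor $1\pm\epsilon$ of the true AMSGrad learning rates.*

### E. Discussion on the Compression Rate

Sending $k$ coordinates per step corresponds to lag $\tau=d/k$. Fix $\beta_2$ and a small $\epsilon>0$, and let $T\ge\max\{\tau,W\}/c$. By Theorem 2, Adam then costs $\tilde\Theta(k)$, which is polylogarithmic at $k=1$. AMSGrad costs $\tilde\Theta(d)$ for every $k$. Some substitute for its learning rates is therefore necessary at the budget targeted in [1]. The cause is the running maximum, which forces the protocol to examine every window.

The three methods also separate when no drift is allowed. Let $d\ge T$, $\epsilon=0$ and $\tau=\eta T$, with $T^{-1/2}\le\eta\le c$. Up to logarithms, the total numbers of bits per worker are
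$$\frac d\eta\ \ \text{(SGD)},\qquad\frac d{\eta^2}\ \ \text{(Adam)},\qquad\frac{dT}{1+W\eta^2}\ \ \text{(AMSGrad)}.$$

These lower bounds are worst-case over gradient streams. They concern reproducing an optimizer, and do not prevent a different method from reaching a stationary point more cheaply. Our costs are amortized over steps, and Algorithm 4 stores past gradients. We make no claim about empirical performance.

## V. Conclusion

We determined the communication needed for the true second moments of adaptive methods and for the true trajectories of Adam and AMSGrad. A second moment costs its size times its forgetting rate, divided by the squared tolerance. Adam can avoid this cost by allowing more lag, and AMSGrad cannot. The corresponding trajectory question for matrix preconditioners remains open.
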